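# The Loss Needed to Learn to Compromise in Repeated Games with Three or More Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Crandall and Goodrich (2005) asked that a learner in a repeated game be secure against all associates and able to compromise in self play. Their algorithm, M-Qubed, keeps its accumulated loss below the minimax value to $o(T)$ over $T$ stages. We determine how far such a guarantee can be improved for games of any fixed size with at least three agents and four actions each, when each agent knows only its own payoffs. No algorithm that compromises in every non-competitive game has bounded loss. If compromise must come in time polynomial in the reciprocal of the available gain, the optimal loss is $\Theta(\log\log T)$. We also find the optimal order for every deadline that is at least quadratic. The lower bounds hold for randomized algorithms with any fixed positive probability of success.

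## 1. Introduction

An agent that does not know its associates' payoffs must take risks to discover whether a compromise exists. If one exists, later gains can repay the cost of the search. If none exists, the cost is never recovered.

Crandall and Goodrich (2005) proposed two requirements for such an agent. It should be *secure*, meaning that its long-run average payoff is at least its minimax value. It should also *compromise* when all agents can gain, at least in self play. Their security theorem allows the accumulated loss to grow at any sublinear rate. One might hope to replace this by a fixed stake: an amount that the agent is prepared to lose, and that suffices to find any compromise.

In this paper, we show that no fixed stake suffices once there are three agents with four actions each. We then find the order of the loss that is needed. Suppose that, whenever all agents can gain $v$ per stage, they must all be ahead of their minimax values by a deadline depending on $v$. For games of a fixed size, the optimal loss over $T$ stages is $\Theta(\log\log T)$ for polynomial deadlines and $\Theta(\log^* T)$ for exponential ones. With no deadline, the loss can grow arbitrarily slowly, but it must grow.

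## 2. Definitions

There are $n\ge2$ agents, each with actions $\{0,\dots,k-1\}$, where $k\ge2$. Let $A$ be the set of joint actions and let $N=|A|=k^n$. Agent $i$ has a payoff matrix $R_i:A\to[0,1]$, which we extend linearly to distributions on $A$. Its *minimax value* is
$$m_i=\max_{\pi_i}\min_{a_{-i}}R_i(\pi_i,a_{-i}),$$
and $\pi_i^m$ denotes a mixed strategy attaining the maximum.

Agent $i$ knows $i$, $n$, $k$ and $R_i$, and it observes the joint action $a^t$ after each stage $t$. An *algorithm* assigns a possibly randomized strategy to each agent, as a measurable function of that agent's own matrix. In *self play*, all agents follow the algorithm.

The *loss* of agent $i$ through stage $T$ is
$$L_i^T=\sum_{t=1}^T\bigl(m_i-R_i(a^t)\bigr).$$
The agents are *ahead* at stage $T$ if $L_i^T<0$ for every $i$.

The *margin* of a game is
$$v=\max_{q\in\Delta(A)}\min_i\bigl(R_i(q)-m_i\bigr).$$
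Taking $q$ to be the product of the minimax strategies shows that $v\ge0$. The game is *competitive* if $v=0$ and *non-competitive* otherwise. If each agent averages at least $m_i+v-\eta$, then no distribution improves all of their payoffs by more than $\eta$.

A *deadline* is a nondecreasing function $\tau:[1,\infty)\to\mathbb N$ with $\tau(z)\ge z^2$. Let $\tau^{(j)}$ be its $j$-fold iterate, and set
$$\tau^*(T)=\min\{j\ge0:\tau^{(j)}(2)\ge T\}.$$
If $\tau(z)=\lceil z^d\rceil$ for an integer $d\ge2$, then $\tau^*(T)=\lceil\log_d\log_2T\rceil$ for $T\ge2$. If $\tau(z)=\lceil3^z\rceil$, then $\tau^*(T)=\Theta(\log^*T)$.

## 3. Motivation

In this section, we give quantitative forms of security and compromise, describe games in which they conflict, and review earlier work.

### 3.1. Two Properties

**Property 1.** *(Security) An algorithm is $f$-secure if an agent using it has $E[L_i^T]\le f(T)$ for every $T$, in every game, against all associates.*

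The associates may know the agent's matrix and strategy, but not its current or future coin tosses.

**Property 2.** *(Compromise) Let $p>0$.*

- *An algorithm **compromises with probability $p$** if, in self play in every non-competitive game, with probability at least $p$ the agents are ahead at all sufficiently late stages.*
- *It **meets the deadline $\tau$ with probability $p$** if the following holds for all sufficiently large $z$. In self play in every game with $v\ge1/z$, the agents are ahead at stage $\tau(z)$ with probability at least $p$.*

Property 2 asks only for some gain to each agent. Our lower bound needs nothing more. Our algorithm also approaches the full margin.

### 3.2. The Project Game

Let $n\ge3$ and $k\ge4$. Agent 1 values a project at $x$. The project costs agents 2 and 3 the amounts $w$ and $r$. Agent 1 can pay a unit to agent 2 at cost $u$, or to agent 3 at cost 1. The parameters satisfy $u,w,r\in[1,2]$ and $x\in[2,7]$.

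| Actions of agents 1, 2, 3 | Agent 1 | Agent 2 | Agent 3 |
|---|---|---|---|
| $(0,0,0)$: wait | $0$ | $0$ | $0$ |
| $(1,1,1)$: pay agent 2 | $-u$ | $1$ | $0$ |
| $(2,2,2)$: pay agent 3 | $-1$ | $0$ | $1$ |
| $(3,3,3)$: run the project | $x$ | $-w$ | $-r$ |

*Figure 1.* Payoffs in the project game.

Every other triple of actions is a *clash*. In a clash, each of these three agents gets $0$ if it played action 0 and $-1$ otherwise. Any further agents have no effect on payoffs. They get $1$ in the last three rows of Figure 1 and $0$ otherwise.

Every minimax value is 0. Agent 1's matrix depends only on $(u,x)$, and the other matrices depend only on $(w,r)$. We calculate in the units of Figure 1. Adding 2 to each payoff and dividing by 9 puts the game in $[0,1]$ and divides losses and margins by 9.

Let $\varepsilon=x-uw-r$, and suppose that $0\le\varepsilon\le1$. The weighted payoff $R_1+uR_2+R_3$ is $0$ in the first three rows, $\varepsilon$ in the fourth, and at most $-1$ in a clash. Thus, if $K_T$ is the number of clashes through stage $T$,
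$$L_1^T+uL_2^T+L_3^T\ \ge\ K_T-\varepsilon T. \tag{1}$$
In particular, the agents are never ahead when $\varepsilon=0$.

Now play the last three rows in the proportions $(w+\varepsilon/4):(r+\varepsilon/4):1$. These weights sum to at most $5.5$, and they give every agent a weighted total of at least $\varepsilon/4$. After rescaling, therefore,
$$v\ge\varepsilon/200. \tag{2}$$

The agents must in effect discover whether the point $(w,r)$ lies below a line known only to agent 1. By (1), when the point is on or very near the line, their clashes are not repaid.

### 3.3. Existing Guarantees

M-Qubed is secure in the limit, and the evidence that it compromises is empirical (Crandall & Goodrich, 2005; 2011). Powers et al. (2007) study safety together with efficient self play when all payoffs are known. Tossou et al. (2019) give rates for two agents who both observe both agents' noisy rewards. Their $\Omega(T^{2/3})$ lower bound on the shortfall in self play comes from noise, which our model lacks.

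| Algorithm | Payoff information | Loss | Self-play shortfall from $(m_i+v)T$ |
|---|---|---|---|
| M-Qubed | Private, exact | $o(T)$ | No general guarantee |
| Tossou et al. (2019) | Shared, noisy | $\tilde O(\sqrt T)$ | $\tilde O(T^{2/3})$ |
| Section 4, quadratic deadline | Private, exact | $O(\log\log T)$ | $O(\log\log T)$ |

*Table 1.* Guarantees for games of a fixed size. The second row concerns a different model.

Conitzer and Sandholm (2004) and Hart and Mansour (2010) use communication complexity to bound the *time* needed to learn. Such bounds do not directly bound loss. Waiting can be free, and so can coordinated moves, although both convey information. We know of no earlier lower bound showing that compromise forces unbounded loss when payoffs are noiseless.

Several of our tools have precedents. Hatami et al. (2020) showed that comparing a point with a line is hard for randomized communication. Lemma 3 below is a continuous relative of their discrepancy bound, and is a form of the classical smoothing estimate for the Radon transform. Lemma 4 treats coordinated moves as equality tests are treated through "blocky" matrices (Hambardzumyan et al., 2023). Our algorithm uses communication by timing (Impagliazzo & Williams, 2010) and a rapidly increasing precision like that of Kleinberg and Leighton (2003).

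## 4. The TAP Algorithm

In this section, we describe an algorithm called TAP (*T*imed *A*nnouncement of *P*ayoffs). The agents follow a pattern of play that is acceptable to all. They describe their payoffs through the times at which they break the pattern.

### 4.1. Playing a Distribution Deterministically

The first lemma is a weak form of a standard fact (Tijdeman, 1980).

**Lemma 1.** *For each distribution $q$ on $M$ elements, there is a sequence whose vector of counts after $s$ terms is within $\ell_1$ distance $2M$ of $sq$, for every $s$.*

*Proof.* At step $s$, choose the first element $a$ that maximizes $sq(a)$ minus its count so far. These quantities sum to 1, so the largest is positive. By induction, each coordinate of $sq$ minus the count vector exceeds $-1$ after step $s$. The coordinates sum to zero, so their absolute values sum to at most $2M$. □

Before a compromise is found, the agents need a safe way to wait. Mixed minimax strategies would hide their signals, and the agents do not know one another's minimax strategies. The next lemma addresses both problems.

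**Lemma 2.** *Suppose that each agent $i$ privately knows a mixed strategy $\pi_i$. There are deterministic strategies, with agent $i$'s depending only on $\pi_i$ and past play, under which the joint action counts after any number $s$ of steps are within $\ell_1$ distance $2(n+1)N$ of $s(\pi_1\otimes\cdots\otimes\pi_n)$.*

*Proof.* For $0\le i\le n$, divide time into consecutive *$i$-blocks* of $k^{n-i}$ steps. Agent $i$ holds its action fixed on each $i$-block. Thus the *context* $c=(a_1,\dots,a_{i-1})$ is constant on each $(i-1)$-block, which consists of $k$ $i$-blocks.

Agent $i$ picks an action $a^*$ with $\pi_i(a^*)\ge1/k$. Then $\pi_i'=(k\pi_i-\mathbf 1_{a^*})/(k-1)$ is a distribution. In the first $i$-block of each $(i-1)$-block, the agent plays $a^*$ and observes $c$. In the other $k-1$, it plays the next terms of the sequence of Lemma 1 for $\pi_i'$, keeping a separate copy of that sequence for each context.

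After $F$ complete 0-blocks, let $\nu_i$ count the $i$-blocks according to $(a_1,\dots,a_i)$. For each of the $k^{i-1}$ contexts, Lemma 1 gives
$$\|\nu_i(c,\cdot)-k\,\nu_{i-1}(c)\,\pi_i\|_1\le2k.$$
Hence $D_i=\|\nu_i-Fk^i\,\pi_1\otimes\cdots\otimes\pi_i\|_1$ satisfies $D_i\le kD_{i-1}+2k^i$, with $D_0=0$. It follows that $D_n\le2nN$. An incomplete 0-block adds at most $2N$. □

### 4.2. Choosing What to Play

Fix a deadline $\tau$, and define
$$y_0=1,\qquad b_j=1+\bigl\lfloor\tau(\sqrt{y_j})^{1/3}\bigr\rfloor,\qquad y_{j+1}=y_jb_j. \tag{3}$$
TAP runs in phases $j=0,1,\dots$. Let $U_i=R_i-m_i$. At the start of phase $j$, the agents share, for each $i$ and $a$, an interval of length $2/y_j$ containing $U_i(a)$. Initially each interval is $[-1,1]$.

Let $\hat U_i(a)$ be the lower endpoint and let $\hat v=\max_q\min_i\hat U_i(q)$. Then $\hat v\ge v-2/y_j$. The *base play* of the phase is chosen as follows.

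- If $\hat v\ge0$, the agents follow Lemma 1 for the lexicographically first maximizer $q$.
- If $\hat v<0$, they follow Lemma 2 for $q=\pi_1^m\otimes\cdots\otimes\pi_n^m$.

In both cases,
$$U_i(q)\ge\max(0,\ v-2/y_j)\quad\text{for all }i. \tag{4}$$

### 4.3. Adding Signals

Each step of the base play is played twice. We call this pair of stages a *beat*, and the base play takes its observations from the first stage of each beat. Phase $j$ has one window of $b_j$ beats for each pair $(i,a)$, in a fixed order. It therefore lasts $2nNb_j$ stages.

The interval for $U_i(a)$ is cut into $b_j$ equal closed pieces. If piece $d$ is the first to contain $U_i(a)$, agent $i$ changes its action in the second stage of beat $d$ of the window for $(i,a)$. All agents adopt that piece for the next phase. A window without exactly one signal from its owner is read as $d=1$, so TAP is defined against any associates.

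> Let $B=8nN$. For $j=0,1,\dots$:
> 1. Choose the base play from the shared intervals.
> 2. Play the $nN$ windows, sending and reading signals.
> 3. Update the intervals.
>
> If $L_i^t>B(j+1)$ after any stage $t$ of phase $j$, play $\pi_i^m$ independently at every later stage.

*Table 2.* TAP for agent $i$.

## 5. Results

In this section, we prove the lower bound and then show that TAP attains it.

### 5.1. Loss That No Algorithm Can Avoid

Fix $n\ge3$, $k\ge4$ and any algorithm. For $\varepsilon\in[0,1]$, draw $u,w,r$ independently and uniformly from $[1,2]$, set $x=uw+r+\varepsilon$, and run the algorithm in self play in the project game. Let $P_\varepsilon$ denote the resulting probability measure.

We need four lemmas. The first two show that play with few clashes barely distinguishes $P_\varepsilon$ from $P_0$. The other two turn this into a count of clashes over many scales of $\varepsilon$.

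**Lemma 3.** *For bounded, measurable, compactly supported $f,g:\mathbb R^2\to\mathbb R$, let*
$$\Lambda_\varepsilon(f,g)=\iiint f(u,uw+r+\varepsilon)\,g(w,r)\,du\,dw\,dr.$$
*Then $|\Lambda_\varepsilon(f,g)-\Lambda_0(f,g)|\le\sqrt{4\pi\varepsilon}\,\|f\|_2\|g\|_2$.*

*Proof.* Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Let $F(u,\xi)$ and $G(w,\xi)$ be the Fourier transforms of $f$ and $g$ in their second variables. Plancherel's theorem in $r$ gives
$$\Lambda_\varepsilon=\int e(\xi\varepsilon)I(\xi)\,d\xi,\qquad I(\xi)=\iint F(u,\xi)\overline{G(w,\xi)}\,e(\xi uw)\,du\,dw.$$
The integrals may be interchanged by Cauchy–Schwarz in $\xi$ and compact support in $u$ and $w$.

For $\xi\ne0$, the function $u\mapsto\int\overline{G(w,\xi)}e(\xi uw)\,dw$ is a Fourier transform evaluated at $-\xi u$. Its $L^2$ norm is therefore $|\xi|^{-1/2}\|G(\cdot,\xi)\|_2$, and so
$$|I(\xi)|\le|\xi|^{-1/2}\|F(\cdot,\xi)\|_2\|G(\cdot,\xi)\|_2.$$
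Also, $|e(\xi\varepsilon)-1|\le\min(2,2\pi|\xi|\varepsilon)\le\sqrt{4\pi|\xi|\varepsilon}$. Multiply the two bounds, integrate over $\xi$, and apply Cauchy–Schwarz and Plancherel. □

The *record* $c_T$ lists the stages $t\le T$ at which clashes occur, together with the actions of agents 1, 2 and 3 at those stages. It omits the coordinated moves, so exponentially many histories can share one record. The next bound does not depend on how many do.

**Lemma 4.** *Fix $T$ and a record $c$. Let $H$ be the event that the agents are ahead at stage $T$. If $\mathcal E$ is either $\{c_T=c\}$ or $\{c_T=c\}\cap H$, then $|P_\varepsilon(\mathcal E)-P_0(\mathcal E)|\le8\sqrt\varepsilon$.*

*Proof.* The algorithm's coins are independent of the game. It suffices to prove the bound with all coins fixed, so assume that the strategies are deterministic.

Let $h$ be a history of length $T$ with record $c$. Let $X_h$ be the set of $(u,x)\in[1,2]\times[2,7]$ for which agent 1, after each proper prefix of $h$, would take its next action in $h$. Let $Y_h$ be the set of $(w,r)\in[1,2]^2$ for which all other agents would do so. The history $h$ occurs exactly when $(u,x)\in X_h$ and $(w,r)\in Y_h$. Discard the histories for which either set is empty. Then
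$$P_\varepsilon(c_T=c)=\sum_h\Lambda_\varepsilon(\mathbf 1_{X_h},\mathbf 1_{Y_h}).$$

We claim that the sets $X_h$ are pairwise disjoint, and so are the sets $Y_h$. Take two of the histories, and consider the first stage at which they differ. Agents $4,\dots,n$ have fixed matrices, so they act identically at that stage. The stage is not a clash, since the histories have the same record. Hence the first three agents play $(d,d,d)$ in one history and $(d',d',d')$ in the other, with $d\ne d'$. Agents 1 and 2 each take different actions after the same prefix, which proves the claim.

Writing $|\cdot|$ for area, we get $\sum_h|X_h|\le5$ and $\sum_h|Y_h|\le1$. Lemma 3 and Cauchy–Schwarz bound the difference in probabilities by
$$\sqrt{4\pi\varepsilon}\sum_h\sqrt{|X_h||Y_h|}\le\sqrt{20\pi\varepsilon}\le8\sqrt\varepsilon.$$

For the second event, restrict $X_h$ to the parameters that give agent 1 a negative loss on $h$. Restrict $Y_h$ likewise for the other agents. The same calculation applies. □

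Define the *length* of a record by $\ell(c)=\sum_t\ln(k^3t^2)$, where the sum is over its clashes. There are at most $k^3$ possible clashes at each stage, so
$$\sum_c \exp(-\ell(c))\le\prod_{t\ge1}(1+t^{-2})=\frac{\sinh\pi}{\pi}<4. \tag{5}$$

**Lemma 5.** *Let $z\ge200$. Suppose that under $P_{200/z}$ the agents are ahead at stage $T$ with probability at least $p$. Then for every $\varepsilon\in[0,200/z]$,*
$$P_\varepsilon\bigl(\ell(c_T)>\tfrac14\ln z\bigr)\ge p-1500z^{-1/4}.$$

*Proof.* Let $S$ be the event $\ell(c_T)\le\frac14\ln z$. By (5), it involves at most $4z^{1/4}$ records. By Lemma 4, passing from $P_0$ to any $P_\varepsilon$ with $\varepsilon\le200/z$ changes the probabilities of $S$ and of $S\cap H$ by at most
$$4z^{1/4}\cdot8\sqrt{200/z}\le\eta,\qquad\text{where }\eta=500z^{-1/4}.$$
By (1), $P_0(H)=0$. Hence $P_{200/z}(S\cap H)\le\eta$, and so $P_{200/z}(S)\le1-p+\eta$. Passing to $P_0$ and then to $P_\varepsilon$ gives $P_\varepsilon(S)\le1-p+3\eta$. □

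A single late clash can make a record long. However, one clash can serve only a bounded number of widely separated scales.

**Lemma 6.** *Let $z_0,z_1,\dots$ be integers with $z_0\ge k^3$ and $z_{j+1}\ge z_j^2$. Let $\mathcal E_j$ be the event $\ell(c_{z_{j+1}})>\frac14\ln z_j$. On every path of play, $\sum_{j<J}\mathbf 1_{\mathcal E_j}\le7K_{z_J}$ for every $J$.*

*Proof.* We have
$$\mathbf 1_{\mathcal E_j}\le\sum_{\text{clashes }t\le z_{j+1}}\min\Bigl(1,\frac{4\ln(k^3t^2)}{\ln z_j}\Bigr).$$
Fix a clash at stage $t$, and let $j'\ge0$ be the least index with $t\le z_{j'+1}$. The clash contributes nothing for $j<j'$ and at most 1 for $j=j'$. For $j=j'+1+l$ with $l\ge0$,
$$\ln(k^3t^2)\le3\ln z_{j'+1}\le3\cdot2^{-l}\ln z_j.$$
Its total contribution is thus at most $1+\sum_{l\ge0}\min(1,12\cdot2^{-l})=6.5$. Only clashes with $t\le z_J$ contribute to the indices $j<J$. □

**Theorem 1.** *Let $n\ge3$, $k\ge4$ and $p>0$. The following statements hold in self play, even if the agents share their random coins.*

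*(a) If an algorithm meets the deadline $\tau$ with probability $p$, there is a constant $C$ such that, for every $T$, some non-competitive game has*
$$\max_iE[L_i^T]\ge\frac p{252}\,\tau^*(T)-C.$$

*(b) Under the same hypothesis, there is a single game and an agent $i$ with*
$$\limsup_{T\to\infty}\frac{E[L_i^T]}{\tau^*(T)}\ge\frac p{252}.$$

*(c) If an algorithm compromises with probability $p$, there is a game in which $\max_iE[L_i^T]\to\infty$.*

*Proof.* Lemma 4 fixed all coins, so sharing them changes nothing. The weights in (1) sum to between 3 and 4. Hence, in each project game with $\varepsilon\in[0,1]$, the rescaled losses satisfy
$$\max_iE[L_i^T]\ge\tfrac1{36}E[K_T]-\varepsilon T. \tag{6}$$

(a) Choose $j_0$ so that $z_0=\tau^{(j_0)}(2)$ exceeds $200$, $k^3$ and the threshold on $z$ in Property 2. Set $z_{j+1}=\tau(z_j)$. By (2), every game drawn under $P_{200/z_j}$ has margin at least $1/z_j$. Lemma 5 therefore gives
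$$P_\varepsilon(\mathcal E_j)\ge p-1500z_j^{-1/4}\qquad\text{for }0\le\varepsilon\le200/z_j. \tag{7}$$
The error terms are summable over $j$.

The constant $C$ can absorb all $T<z_0$. For $T\ge z_0$, let $J$ be the largest index with $z_J\le T$. Then $\tau^*(T)\le j_0+J+1$. Take $\varepsilon=1/T$. By (7) and Lemma 6, the mean of $K_T$ under $P_\varepsilon$ is at least $pJ/7-O(1)$. Some game with this $\varepsilon$ attains at least the mean. That game is non-competitive by (2), and (6) gives the claim.

(b) For a game $\Gamma$ with $\varepsilon=0$, let
$$\phi_J(\Gamma)=\frac1J\sum_{j<J}\Pr(\mathcal E_j\mid\Gamma)\in[0,1].$$
By (7), the mean of $\phi_J$ under $P_0$ is at least $p-o(1)$. By the reverse Fatou lemma, the mean of $\limsup_J\phi_J$ is at least $p$. So some $\Gamma$ has $\limsup_J\phi_J(\Gamma)\ge p$. In this game, Lemma 6 gives
$$\limsup_{J\to\infty}E[K_{z_J}]/J\ge p/7.$$
The claim follows from (6), since $\tau^*(z_J)=j_0+J$ and there are finitely many agents.

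(c) For each $\varepsilon\in(0,1]$, Fatou's lemma gives $\liminf_TP_\varepsilon(\text{ahead at }T)\ge p$. Start from $z_0=\max(200,k^3)$. Choose each integer $z_{j+1}\ge z_j^2$ so that, under $P_{200/z_j}$, the agents are ahead at stage $z_{j+1}$ with probability at least $p/2$.

Then (7) holds with $p/2$ in place of $p$. The argument for (b) gives a game with $\varepsilon=0$ in which $E[K_T]$ is unbounded. Since $K_T$ is nondecreasing, $E[K_T]\to\infty$, and (6) completes the proof. □

### 5.2. Security and Compromise of TAP

We first count the phases of TAP.

**Lemma 7.** *Stage $T$ lies in a phase $J\le8\tau^*(T)+5$.*

*Proof.* By (3), $b_j\ge2$ and $b_j\ge\tau(\sqrt{y_j})^{1/3}\ge y_j^{1/3}$. Thus $y_{j+1}\ge y_j^{4/3}$, which gives $y_{j+3}\ge y_j^2$ and $y_{j+4}\ge y_j^3$. It follows that
$$y_{j+8}\ge y_{j+4}^3\ge b_{j+3}^3\ge\tau(y_j).$$
Let $l=\tau^*(T)$. Since $y_1\ge2$, we obtain $y_{8l+1}\ge T$. Hence $y_{8l+5}\ge T^3$ and $b_{8l+5}\ge T$. Phase $8l+5$ alone therefore lasts at least $T$ stages. □

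**Theorem 2.** *For all $n,k\ge2$ and every deadline $\tau$, TAP is deterministic in self play and has the following properties.*

*(a) It is $f$-secure for $f(T)=64nk^n(\tau^*(T)+1)$.*

*(b) For all $z$ above a threshold depending only on $n$ and $k$, and all $T\ge\tau(z)$, each agent's average payoff in self play is at least $m_i+v-1/(2z)$ in every game. In particular, TAP compromises and meets $\tau$ with probability 1.*

*(c) If $\tau(z)=\lceil z^2\rceil$, each agent's total payoff in self play through any stage $T\ge2$ is at least*
$$(m_i+v)T-128nk^n\bigl(\lceil\log_2\log_2T\rceil+1\bigr).$$

*Proof.* Consider self play, and at first ignore the stopping rule in Table 2. Compare the sum of $U_i(a^t)$ over the first $s$ stages of a phase with $sU_i(q)$. By Lemmas 1 and 2, the complete beats of base play fall short by at most $4(n+1)N$. The signals cost at most $nN$, and an unfinished beat costs at most 1. These amounts sum to at most $B$.

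Let $T$ lie in phase $J$, and let $s_j$ be the number of stages of phase $j$ through $T$. By (4),
$$-L_i^T\ge\sum_{j\le J}s_j\max(0,v-2/y_j)-B(J+1).$$
In particular $L_i^T\le B(J+1)$, so the stopping rule never fires in self play. Moreover, the shortfall satisfies
$$vT+L_i^T\le B(J+1)+\sum_{j\le J}2s_j/y_j. \tag{8}$$

(a) Against arbitrary associates, the loss is at most $B(J+1)+1$ at the earlier of stage $T$ and the stage at which the rule fires. After the rule fires, each increment of the loss has nonpositive conditional expectation. By Lemma 7,
$$E[L_i^T]\le8nN(8\tau^*(T)+6)+1\le64nN(\tau^*(T)+1).$$

(b) Let $T\ge\tau(z)\ge z^2$. Since $y_j\ge2^j$, at most $1+\log_2T$ phases have $y_j<z^2$. Each of them has $b_j\le2\tau(z)^{1/3}\le2T^{1/3}$. The remaining phases contribute at most $2T/z^2$ to the sum in (8). Hence
$$vT+L_i^T\le B(J+1)+8nN(1+\log_2T)\,T^{1/3}+2T/z^2.$$
By Lemma 7 and $\tau(z)\ge z^2$, we have $J=O(\log\log T)$ uniformly in $\tau$. So for large $z$, the first two terms sum to at most $\sqrt T/4\le T/(4z)$. The third is at most $T/(4z)$ once $z\ge8$.

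(c) Here $b_j=1+\lfloor y_j^{1/3}\rfloor\le2y_j$, so $2s_j/y_j\le B$. The right side of (8) is at most $2B(J+1)$, and Lemma 7 gives the claim. □

### 5.3. The Optimal Loss

**Corollary 1.** *Fix $n\ge3$, $k\ge4$ and $p\in(0,1]$.*

*(a) For every deadline $\tau$, the optimal security bound among algorithms that meet $\tau$ with probability $p$ has order $\Theta(\tau^*(T))$.*

*(b) Let $f\ge0$ be nondecreasing. There is an $(f+O(1))$-secure algorithm that compromises with probability $p$ if and only if $f$ is unbounded.*

*Proof.* Copies of an algorithm are possible associates, so Theorem 1 gives both lower bounds. Theorem 2 gives the upper bound in (a).

For (b), suppose that $f$ is unbounded. Choose a deadline with $f(\tau(z))\ge64nNz$ for all $z$. If $\tau^*(T)=j\ge2$, then $T>\tau^{(j-1)}(2)$, so
$$f(T)\ge64nN\,\tau^{(j-2)}(2)\ge64nNj.$$
By Theorem 2, TAP is $(f+128nN)$-secure and compromises with probability 1. □

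## 6. Summary and Discussion

With at least three agents, four actions each, and private payoffs, the ability to compromise in every non-competitive game is incompatible with bounded loss. For games of a fixed size, the necessary loss is proportional to the number of iterations of the deadline needed to reach $T$.

Every polynomial deadline thus costs $\Theta(\log\log T)$. At that same order of loss, TAP gives each agent its minimax value plus the full margin in self play, up to a total shortfall of $O(\log\log T)$. Accepting a smaller gain, a higher-degree polynomial deadline, or a fixed chance of failure improves the loss by at most a constant factor.

These results have limits. The lower bound does not cover two agents or fewer than four actions, and the two bounds differ by a factor of order $nk^n$. The single hard game of Theorem 1(b) is competitive, while the non-competitive games of Theorem 1(a) depend on $T$. TAP needs exact knowledge of the agent's own matrix and a shared signalling convention. We do not claim that it is an equilibrium of the repeated game, since an associate may gain by signalling false payoffs.
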